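# A Short Proof of the Exact Variance Formula for Evaluating Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized experiments are often used to judge whether an individualized treatment rule does better than treating the same share of a population at random. Imai and Li (2019) gave an unbiased estimator of this gain and derived its exact finite-sample variance. We give a shorter, self-contained proof of their theorem. The proof holds the treatment assignment fixed, whereas the original holds the sample fixed. Counting diagonal terms then reduces the problem to two units, and multiplying out one product completes the argument. The same calculation proves their theorem on ex-ante evaluation. We also show that their variance formula under a budget constraint is not exact, and we derive an exact one.

**Key Words:** causal inference, exchangeability, prescriptive effect, randomized experiments, repeated sampling

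## 1 Introduction

Individualized treatment rules (ITRs) use a person's characteristics to decide whether that person is treated, and many methods are now available for learning them from data (e.g., Qian and Murphy, 2011; Zhao et al., 2012). To evaluate a given rule, Imai and Li (2019) study the Population Average Prescriptive Effect (PAPE), which is the gain over a lottery that treats equally many people. Their Theorem 1 gives the mean and variance of an estimator of the PAPE in the framework of Neyman (1923), for every sample size and without an outcome model. Its proof is the template for their other results.

That proof is fairly long. It introduces a sample version of the PAPE, computes a randomization variance, and applies the law of total variance. It then invokes a lemma of Nadeau and Bengio (2000) and the formula of Bohrnstedt and Goldberger (1969) for covariances of products. The published article also proceeds through the sample version (Imai and Li, 2023, Theorem A2), and Li and Imai (2024, Theorem 2) restate the result. We know of no other proof.

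In this note, we prove the theorem in two short steps that rely on no outside result (Section 2.2). The first step expresses the variance through a covariance between two units. The second computes that covariance and the mean from a single representation. The entire argument is in Appendix A.1.

Several ingredients come from earlier work. The two-unit covariance already appears in the original proof. Li and Imai (2024) point out that the PAPE is itself a covariance and that its estimator is a difference in means of correlated outcomes. Bypassing the randomization variance is standard when outcomes are independent (e.g., Ding, Li and Miratrix, 2017, Section 3.1). Our Lemma 1 extends the identity of Nadeau and Bengio (2000, Lemma 1) to several arms, using the familiar pairwise form of the sample variance (Hoeffding, 1948). Our contribution is a direct route to the covariance and a short evaluation of it.

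We then apply the argument to budget constraints (Section 2.3) and ex-ante experiments (Section 2.4), and compare it with the original proof (Section 2.5). Section 3 checks the formulas in two examples, and Section 4 concludes.

## 2 The Proposed Approach

This section states the results. The proofs are collected in the appendix.

### 2.1 Notation and Assumptions

Let $f:\mathcal X\to\{0,1\}$ be a fixed ITR. Unit $i\in\{1,\dots,n\}$ has covariates $\mathbf X_i$, potential outcomes $Y_i(1)$ and $Y_i(0)$, and treatment indicator $T_i$.

**Assumption 1 (No Interference)** *The observed outcome is $Y_i=Y_i(T_i)$.*

**Assumption 2 (Random Sampling)** *The triples $(Y_i(1),Y_i(0),\mathbf X_i)$ are independent and identically distributed.*

**Assumption 3 (Randomization)** *The vector $(T_1,\dots,T_n)$ is independent of the sample of triples. It has $n_1$ ones and $n_0=n-n_1$ zeros, where $n_1,n_0\ge1$ are fixed.*

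The completely randomized experiment of Imai and Li, in which all such vectors are equally likely given the sample, satisfies Assumption 3. As is implicit in their work, outcomes have finite first moments in statements about means and finite second moments in statements about variances.

We write
$$
\tau_i=Y_i(1)-Y_i(0),\qquad \tau=\mathbb E(\tau_i),\qquad p_f=\mathbb E\{f(\mathbf X_i)\},\qquad \hat p_f=\frac1n\sum_{i=1}^n f(\mathbf X_i).
$$
For a list $z=(z_1,\dots,z_n)$ with average $\bar z$, let $S^2[z]=\sum_{i=1}^n(z_i-\bar z)^2/(n-1)$.

### 2.2 Evaluation without a Budget Constraint

The PAPE is
$$
\tau_f=\mathbb E\{Y_i(f(\mathbf X_i))-p_fY_i(1)-(1-p_f)Y_i(0)\}=\mathbb E[\{f(\mathbf X_i)-p_f\}\tau_i], \tag{1}
$$
where the second form uses $Y_i(f(\mathbf X_i))=Y_i(0)+f(\mathbf X_i)\tau_i$. Set $Y_i^*(t)=\{f(\mathbf X_i)-\hat p_f\}Y_i(t)$. After its terms are collected by arm, the estimator in equation (2) of Imai and Li (2019) reads
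$$
\hat\tau_f=\frac{n}{n-1}\left\{\frac1{n_1}\sum_{i=1}^nT_iY_i^*(1)-\frac1{n_0}\sum_{i=1}^n(1-T_i)Y_i^*(0)\right\}. \tag{2}
$$

**Theorem 1 (Mean and Variance of the PAPE Estimator; Imai and Li, 2019)** *If Assumptions 1–3 hold, then $\mathbb E(\hat\tau_f)=\tau_f$ and*
$$
\mathbb V(\hat\tau_f)=\frac{n^2}{(n-1)^2}\left\{\frac{\mathbb E(S_{f1}^2)}{n_1}+\frac{\mathbb E(S_{f0}^2)}{n_0}+\xi\right\},
$$
*where $S_{ft}^2=S^2[Y^*(t)]$ and*
$$
\xi=\frac1{n^2}\left\{\tau_f^2-np_f(1-p_f)\tau^2+2(n-1)(2p_f-1)\tau_f\tau\right\}. \tag{3}
$$

See Appendix A.1 for the proof. The final factor $\tau$ in (3) is absent from our copy of the 2019 statement. It is present in Li and Imai (2024, Theorem 2), and Section 3.1 confirms that it is needed.

### 2.3 Evaluation under a Budget Constraint

Suppose that at most a share $p<1$ of units may be treated, and let $k=\lfloor np\rfloor\ge1$. Units are ranked by a score $s(\mathbf X_i)$ with continuous distribution function $H$. Let $B_i$ indicate that unit $i$ has one of the $k$ highest scores, and put $\tilde Y_i(t)=(B_i-p)Y_i(t)$. The estimator in equation (4) of Imai and Li (2019) is
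$$
\hat\tau_{fp}=\frac1{n_1}\sum_{i=1}^nT_i\tilde Y_i(1)-\frac1{n_0}\sum_{i=1}^n(1-T_i)\tilde Y_i(0).
$$
Their Theorem 2, which is Theorem 1 of the published article, asserts that
$$
\mathbb V(\hat\tau_{fp})=\frac{\mathbb E\,S^2[\tilde Y(1)]}{n_1}+\frac{\mathbb E\,S^2[\tilde Y(0)]}{n_0}+\xi_p, \tag{4}
$$
with $\xi_p$ equal to
$$
\frac{k(n-k)}{n^2(n-1)}\left\{(2p-1)\kappa_1^2-2p\kappa_1\kappa_0\right\},\qquad \kappa_t=\mathbb E(\tau_i\mid B_i=t). \tag{5}
$$

Section 3.2 gives a counterexample to this assertion. To state an exact formula, let $U_i=1-H(s(\mathbf X_i))$ and $G(u)=\mathbb E(\tau_i\mathbf 1\{U_i<u\})$. Write $U_{j:r}$ for the $j$th smallest of $r$ independent uniform variables on $(0,1)$, with $U_{0:r}=0$ and $U_{r+1:r}=1$.

**Theorem 2 (Mean and Variance under a Budget Constraint)** *If Assumptions 1–3 hold, then $\hat\tau_{fp}$ has mean $\mu=\mathbb E\{G(U_{k:n-1})\}-p\tau$, and (4) holds with*
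$$
\xi_p=(1-p)\,\mathbb E\{G(U_{k-1:n-2})^2\}+p\,\mathbb E[\{\tau-G(U_{k:n-2})\}^2]-p(1-p)\tau^2-\mu^2 .
$$

See Appendix A.2 for the proof. Boehmer et al. (2024) develop large-sample theory for related estimators with an estimated threshold. We also recall that a two-unit product moment appears in the journal version of Imai and Li (2025), on sorted group effects, although we have not verified this. We claim no priority for the observation that such a moment is needed.

### 2.4 Evaluation in an Ex-ante Experiment

In an ex-ante experiment, the units are divided into three groups $I_f,I_{r1},I_{r0}$ of fixed positive sizes $n_f,n_{r1},n_{r0}$, independently of the sample. The first group follows $f$, the second is treated, and the third is untreated. The estimator, as written in Li and Imai (2024, equation (8)), is
$$
\hat\tau_f^*=\frac n{n-1}\left\{\frac1{n_f}\sum_{i\in I_f}Y_i-\frac{\hat p_f}{n_{r1}}\sum_{i\in I_{r1}}Y_i-\frac{1-\hat p_f}{n_{r0}}\sum_{i\in I_{r0}}Y_i\right\}.
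$$

**Theorem 3 (Mean and Variance of the Ex-ante Estimator; Imai and Li, 2019, Theorem 5)** *In this design, if Assumptions 1 and 2 hold, then $\mathbb E(\hat\tau_f^*)=\tau_f$ and, with $\xi$ as in (3),*
$$
\mathbb V(\hat\tau_f^*)=\frac{n^2}{(n-1)^2}\left[\mathbb E\left\{\frac{S^2[Y(f(\mathbf X))]}{n_f}+\frac{\hat p_f^2\,S^2[Y(1)]}{n_{r1}}+\frac{(1-\hat p_f)^2S^2[Y(0)]}{n_{r0}}\right\}+\xi\right].
$$

See Appendix A.3 for the proof, which needs no new calculation and explains why the two designs share the term $\xi$.

### 2.5 Comparison with the Original Proof

Table 1 compares the two proofs of Theorem 1. Conditioning on the sample brings in the within-unit covariance of $Y_i^*(1)$ and $Y_i^*(0)$, which must later be cancelled. Once the assignment is fixed, each unit contributes only one potential outcome, so this term never arises. A second saving comes from centering $f$ and working with raw moments, which factor across units.

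| Task | Imai and Li (2019) | This note |
|---|---|---|
| Reduction to two units | Sample estimand, randomization variance, law of total variance, and the Nadeau–Bengio lemma | A count of diagonal terms, (A1) |
| Mean | A separate double-sum calculation | Read off from (A2) |
| Two-unit covariance | Four families of covariances and the Bohrnstedt–Goldberger formula | One product, (A3) |

Table 1: The Steps in the Two Proofs of Theorem 1.

## 3 Two Exact Examples

Both examples take $n_1=n_0=1$ and $Y_i(0)=0$. By symmetry, we may suppose that unit 1 is treated.

### 3.1 Without a Budget Constraint

Let $Y_i(1)=f(\mathbf X_i)$, with $0<p_f<1$, and put $v=p_f(1-p_f)$. Then $\hat\tau_f=f(\mathbf X_1)\{1-f(\mathbf X_2)\}$ is Bernoulli with mean $v$ and variance $v-v^2$. Here $\tau=p_f$, $\tau_f=v$ and $\mathbb E(S_{f1}^2)=v/4$, so Theorem 1 gives
$$
v+v^2-2vp_f^2+2(2p_f-1)vp_f=v-v^2 .
$$
Without the final factor $\tau$ in (3), the equality would fail whenever $p_f\ne1/2$.

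### 3.2 With a Budget Constraint

Let $X_i$ be uniform on $(0,1)$, and take $s(x)=x$, $Y_i(1)=X_i$ and $p=1/2$. Then $\hat\tau_{fp}=(\mathbf 1\{X_1>X_2\}-1/2)X_1$. Its first and second moments both equal $1/12$, so its variance is $11/144$.

The first two terms of (4) add up to $\mathbb E\{(X_1+X_2)^2\}/8=21/144$. Because $\kappa_1=2/3$ and $\kappa_0=1/3$, expression (5) equals $-8/144$ and gives the incorrect total $13/144$. Theorem 2 gives $\xi_p=-1/16-1/144=-10/144$, and hence the correct total.

## 4 Concluding Remarks

The exact variance of the PAPE estimator follows from exchangeability and a calculation involving two units. The reduction applies to any number of arms and to any transformation of the outcomes that treats the units symmetrically and does not use the assignment. We have not examined the bias bounds of Imai and Li, or their results on the area under the prescriptive effect curve and on differences between rules. Lemma 1 reduces each of the latter two variances to a single covariance, which would be a natural starting point for revisiting them.

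## A Supplementary Appendix

### A.1 Proof of Theorem 1

The first step is the reduction to two units.

**Lemma 1 (Sums of Arm Means)** *Let $Z_i=(Z_i(t))_t$, for $i=1,\dots,n$ with $n\ge2$, be exchangeable random vectors with one coordinate for each arm $t$. Let $(I_t)_t$ be a partition of the units into arms of fixed sizes $n_t\ge1$, independent of these vectors. Put*
$$
M_t=\frac1{n_t}\sum_{i\in I_t}Z_i(t),\qquad M=\sum_tM_t,\qquad W_i=\sum_tZ_i(t).
$$
*If the $Z_i$ are integrable, then $\mathbb E(M)=\mathbb E(W_1)$. If they are square integrable, then*
$$
\mathbb V(M)=\sum_t\frac{\mathbb E\,S^2[Z(t)]}{n_t}+\operatorname{Cov}(W_1,W_2).
$$

**Proof** Condition on the partition. This leaves the law of the $Z_i$ unchanged, and the moments found below are the same for every partition, so they also hold unconditionally.

Exchangeability gives $\mathbb E(M_t)=\mathbb E\{Z_1(t)\}$, which proves the first claim. Since $S^2[z]$ is the average of $(z_i-z_j)^2/2$ over pairs $i\ne j$, it also gives
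$$
\mathbb E\{Z_1(t)^2\}=\mathbb E\{Z_1(t)Z_2(t)\}+\mathbb E\,S^2[Z(t)].
$$
Now $M_tM_u$ is the average of $Z_i(t)Z_j(u)$ over $(i,j)\in I_t\times I_u$. The share of these pairs with $i=j$ is $1/n_t$ if $t=u$, and zero otherwise. Therefore
$$
\mathbb E(M_tM_u)=\mathbb E\{Z_1(t)Z_2(u)\}+\mathbf 1\{t=u\}\frac{\mathbb E\,S^2[Z(t)]}{n_t}. \tag{A1}
$$
Sum over $t$ and $u$, and subtract $\{\mathbb E(M)\}^2=\mathbb E(W_1)\mathbb E(W_2)$. $\square$

For the second step, take $I_t=\{i:T_i=t\}$, $Z_i(1)=Y_i^*(1)$ and $Z_i(0)=-Y_i^*(0)$. These vectors are exchangeable because $\hat p_f$ is symmetric in the units. We have $\hat\tau_f=nM/(n-1)$ by (2), and $W_i=\{f(\mathbf X_i)-\hat p_f\}\tau_i$. By Lemma 1, it remains to show that $\mathbb E(W_1)=(n-1)\tau_f/n$ and $\operatorname{Cov}(W_1,W_2)=\xi$.

Write $m=n-1$, $v=p_f(1-p_f)$, $A_i=f(\mathbf X_i)-p_f$ and $R=\sum_{i\ge3}A_i$. Then
$$
nW_1=(mA_1-A_2-R)\,\tau_1,\qquad nW_2=(mA_2-A_1-R)\,\tau_2. \tag{A2}
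$$
Here $(A_1,\tau_1)$, $(A_2,\tau_2)$ and $R$ are independent. Moreover, $\mathbb E(A_i)=\mathbb E(R)=0$ and $\mathbb E(R^2)=(n-2)v$, while $\mathbb E(A_i\tau_i)=\tau_f$ by (1). Taking expectations in (A2) gives $n\,\mathbb E(W_1)=m\tau_f$, which proves unbiasedness.

Next, multiply the two expressions in (A2). The terms linear in $R$ have mean zero, so
$$
\begin{aligned}
n^2\,\mathbb E(W_1W_2)&=\mathbb E\left[\left\{(m^2+1)A_1A_2-m(A_1^2+A_2^2)+R^2\right\}\tau_1\tau_2\right]\\
&=(m^2+1)\tau_f^2-2m\tau\,\mathbb E(A_1^2\tau_1)+(n-2)v\tau^2 .
\end{aligned} \tag{A3}
$$
Because $f$ is binary, $A_1^2=v-(2p_f-1)A_1$, and hence $\mathbb E(A_1^2\tau_1)=v\tau-(2p_f-1)\tau_f$. Substituting this into (A3) and subtracting $n^2\,\mathbb E(W_1)\mathbb E(W_2)=m^2\tau_f^2$ leaves
$$
n^2\operatorname{Cov}(W_1,W_2)=\tau_f^2-nv\tau^2+2m(2p_f-1)\tau_f\tau=n^2\xi. \qquad\square
$$

### A.2 Proof of Theorem 2

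Apply Lemma 1 with $Z_i(1)=\tilde Y_i(1)$ and $Z_i(0)=-\tilde Y_i(0)$, so that $M=\hat\tau_{fp}$ and $W_i=(B_i-p)\tau_i$. The $U_i$ are independent and uniform, and almost surely $B_i=1$ exactly when $U_i$ is among the $k$ smallest.

Thus $B_1=1$ exactly when $U_1$ lies below the $k$th smallest of $U_2,\dots,U_n$. Conditioning on these variables gives $\mathbb E(W_1)=\mu$.

Now let $U_{j:n-2}$ be the order statistics of $U_3,\dots,U_n$. Units 1 and 2 are both selected exactly when $U_1,U_2<U_{k-1:n-2}$. Neither is selected exactly when $U_1,U_2>U_{k:n-2}$. Conditioning on $U_3,\dots,U_n$ and using the independence of the units, we obtain
$$
\begin{aligned}
\mathbb E(B_1B_2\tau_1\tau_2)&=\mathbb E\{G(U_{k-1:n-2})^2\},\\
\mathbb E\{(1-B_1)(1-B_2)\tau_1\tau_2\}&=\mathbb E[\{\tau-G(U_{k:n-2})\}^2].
\end{aligned}
$$
Finally, multiply the identity
$$
(B_1-p)(B_2-p)=(1-p)B_1B_2+p(1-B_1)(1-B_2)-p(1-p)
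$$
by $\tau_1\tau_2$, take expectations, and subtract $\mu^2$. This shows that $\operatorname{Cov}(W_1,W_2)$ equals the stated $\xi_p$. $\square$

### A.3 Proof of Theorem 3

Apply Lemma 1 to the arms $I_f,I_{r1},I_{r0}$ and the exchangeable vectors
$$
Z_i=\bigl(Y_i(f(\mathbf X_i)),\ -\hat p_fY_i(1),\ -(1-\hat p_f)Y_i(0)\bigr).
$$
Then $\hat\tau_f^*=nM/(n-1)$, and the sample variances of the three coordinates are the three numerators in the theorem. The coordinates sum to $W_i=\{f(\mathbf X_i)-\hat p_f\}\tau_i$, as in Appendix A.1. Hence $\mathbb E(W_1)=(n-1)\tau_f/n$ and $\operatorname{Cov}(W_1,W_2)=\xi$. $\square$
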